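\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\title{Finite compensation for parallel queues with bounded batches:\\ Weyl groups and the pentagon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$ parallel queues in discrete time, driven by bounded and arbitrarily dependent batches of services and arrivals. We ask when the equilibrium distribution is a finite sum of product forms with positive ratios, for a set of loads (exponential tilts of the batch law) of positive measure. We show that the terms are then indexed by a finite Coxeter group. If each queue on its own satisfies detailed balance away from the boundary, we determine exactly which groups occur: the products of Weyl groups and copies of the symmetry group of the regular pentagon. For two such queues the number of interior terms is therefore $1$, $3$, $5$, $7$ or $9$, whatever the batch sizes, and each of these values is attained.
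\end{abstract}

\section{Introduction}

This paper is about queueing systems whose equilibrium distribution is a linear combination of finitely many product forms. Such solutions are built by compensation. One starts from a product form that solves the interior equations, and repairs the error on one boundary at a time by adding another product form. We want to know when this process ends, and with how many terms.

One term is enough for the classical product-form networks \cite{bcmp}. At the other extreme, the compensation approach \cite{awz} gives an infinite series for nearest-neighbour walks in the quarter plane that cannot move North, North-East or East; see \cite{hout} for higher dimensions. Adan and Dimitriou \cite{ad} identified a class in between. Starting from the randomly alternating service model of \cite{devos}, they gave conditions under which the procedure ends with three terms. They asked whether more terms are possible, and proposed extensions to higher dimensions and to larger bounded jumps. A test for a given nearest-neighbour walk in the quarter plane is available in \cite{chen}.

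Much more is known in continuous space. Dieker and Moriarty \cite{dm} characterized the reflected Brownian motions in a wedge with a sum-of-exponentials density. Every odd number of terms occurs, and the condition does not involve the drift. As they explain, time reversal also turns the formula of \cite{bbo} into a finite solution for every finite Coxeter group. The three-term solution of \cite{ad,devos} is robust in the same sense, since it survives a change of load. This suggests asking which solutions of that kind a lattice can support.

Examples come from the reflection principle \cite{gz} and from representation theory. In particular, Lecouvey, Lesigne and Peign\'e \cite{llp} computed the probability that a random Littelmann path stays in a Weyl chamber. Results in the converse direction concern the group of the walk \cite{fim,bmm}. For steps in $\{-1,0,1\}^d$, Elvey Price, Humbert and Raschel \cite{ehr}, building on \cite{ky,ghr}, classified the finite groups for $d=2$ and those of Weyl-chamber type for $d=3$, and indicated how to continue in higher dimensions. Their planar argument uses the fact that the kernel curve has genus one, which fails for larger jumps. Orbits of walks with larger jumps are studied in \cite{bbm}.

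\paragraph{Contribution.} We treat any number of queues $Q'=(Q-S)^++A$ with bounded batches. Suppose that the equilibrium distribution is a finite sum of product forms with positive ratios, for a set of loads of positive measure. We prove that the compensation steps generate a finite Coxeter group, whose elements index the terms. Suppose in addition that each queue satisfies detailed balance away from the boundary (Condition R below, which is automatic for nearest-neighbour walks). We then prove that the irreducible groups that occur are exactly
\[
\mathsf A_n,\ \mathsf B_n,\ \mathsf D_n,\ \mathsf E_6,\ \mathsf E_7,\ \mathsf E_8,\ \mathsf F_4,\ \mathsf G_2\quad\text{and}\quad \mathsf I_2(5)
\]
(Theorem \ref{main}). This is the Cartan--Killing list with one addition, the pentagon, which we realize by a seven-term solution with batches of size two. In contrast with the Brownian case, $\mathsf H_3$, $\mathsf H_4$ and $\mathsf I_2(m)$, $m\ge7$, do not occur, however large the batches. When the solution has no boundary terms we obtain it explicitly. If moreover the compensation steps are monomial, the batch law must come from Kashiwara crystals (Theorem \ref{pure}).

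Section \ref{model} introduces the model and proves the classification. Section \ref{examples} gives the examples that show the list to be sharp. Section \ref{discussion} examines the role of the assumptions.

\section{The model and the equilibrium equations}\label{model}

Let $\Z_+=\{0,1,\dots\}$ and $\one=(1,\dots,1)$. Inequalities, ratios and positive parts of vectors are taken coordinatewise, and $x^n=\prod_ix_i^{n_i}$. In each slot, queue $i$ is offered $S_i$ services and then receives $A_i$ jobs. Thus the vector of queue lengths evolves as
\[
Q'=(Q-S)^++A .
\]
The pairs $(S,A)\in\Z_+^d\times\Z_+^d$ of different slots are independent and identically distributed. Within a slot any dependence is allowed.

A \emph{system} is specified by finitely many positive weights $q(S,A)$. We assume that, for each $i$, the difference $S_i-A_i$ takes both signs on their support. At \emph{load} $x\in(0,\infty)^d$ the batch law is
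\[
\mathbb P_x(S,A)=\frac{q(S,A)\,x^{S-A}}{P(x)},\qquad P(x)=\sum_{S,A}q(S,A)\,x^{S-A}.
\]
We call $P$ the \emph{kernel}. Changing $x$ is the lattice version of changing the drift of a Brownian motion. The mean of $S_i-A_i$ equals $x_i\partial_iP(x)/P(x)$, and $x$ is called \emph{stable} if all these means are positive. There is then a unique equilibrium distribution $\pi_x$ \cite{loynes}.

Let $F_x(n)=\sum_{k\le n}\pi_x(k)$. Since $Q'\le n$ if and only if $A\le n$ and $Q\le n+S-A$, the function $g=F_x$ satisfies
\begin{equation}\label{eq}
g(n)=\mathbb E_x\big[g(n+S-A);\,A\le n\big],\qquad n\in\Z_+^d .
\end{equation}
In terms of $h(n)=x^ng(n)$ this reads
\begin{equation}\label{T}
Th=P(x)h,\qquad\text{where}\quad Th(n)=\sum_{(S,A):\,A\le n}q(S,A)\,h(n+S-A).
\end{equation}

\begin{lemma}\label{unique}
Let $g$ be a bounded solution of \eqref{eq}. If $x$ is stable and $g(n)\to c$ as $\min_in_i\to\infty$, then $g=cF_x$. If $d=1$ and $S-A$ has mean zero, then $g=0$.
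\end{lemma}
\begin{proof}
Let $Y_k$ be the sum of $S-A$ over the first $k$ slots, and let $\tau$ be the first slot $k$ in which $A\le n+Y_{k-1}$ fails. Iteration gives $g(n)=\mathbb E_x[g(n+Y_k);\tau>k]$. In the stable case every coordinate of $Y_k$ tends to infinity, so $g(n)=c\,\mathbb P_x(\tau=\infty)$. This applies to $F_x$ as well, with $c=1$. In the second case $\liminf Y_k=-\infty$, so $\tau$ is finite almost surely.
\end{proof}

A \emph{product form} is a function $\prod_i\phi_i(n_i)$ in which each $\phi_i$ is either $k\mapsto\gamma_i^k$ with $0<\gamma_i<1$, or the indicator of a point. It is a \emph{geometric term} if all factors are of the first kind, and a \emph{boundary term} otherwise. We call $\pi_x$ a \emph{finite sum} if it is a finite linear combination of product forms. Product forms are linearly independent, so such an expansion is unique. The solution in \cite{ad} has three geometric terms, together with boundary terms.

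The function $\Lambda(\theta)=P(e^{\theta_1},\dots,e^{\theta_d})$ is convex. Along each line parallel to the $i$th axis it has a positive second derivative and tends to infinity at both ends. The \emph{compensation step} $\sigma_i$ exchanges the two points of such a line at which $P$ takes a given value. It lowers $x_i$ if $\partial_iP(x)>0$, raises $x_i$ if $\partial_iP(x)<0$, and fixes $x$ otherwise. It is real-analytic: the signed square root $\zeta$ of $\Lambda$ minus its minimum on the line can replace $\theta_i$ as an analytic coordinate, and $\sigma_i$ is $\zeta\mapsto-\zeta$. Let
\[
W=\langle\sigma_1,\dots,\sigma_d\rangle,\qquad m_{ij}=\text{the order of }\sigma_i\sigma_j .
\]
The \emph{graph} of the system has vertices $1,\dots,d$ and an edge labelled $m_{ij}$ whenever $m_{ij}\ge3$.

In \cite{ad}, each queue on its own is a birth--death chain. The following condition is the counterpart for batches.\medskip

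\noindent\textbf{Condition R:} For every $i$ and $x$ there is a number $\rho_i(x)>0$ such that
\[
\mathbb P_x(A_i-S_i=k)=\rho_i(x)^k\,\mathbb P_x(A_i-S_i=-k),\qquad k\ge1 .
\]

This is detailed balance for queue $i$ away from zero. It concerns one queue at a time and imposes nothing at the boundary. It always holds if $|S_i-A_i|\le1$ for all $i$. Write $P=\sum_kP_{i,k}\,x_i^k$, with $P_{i,k}$ free of $x_i$. Condition R says that $P_{i,-k}=r_i^kP_{i,k}$, where $r_i=\rho_ix_i^2$ does not depend on $x_i$. Hence
\begin{equation}\label{sigma}
\sigma_i:\ x_i\mapsto r_i/x_i .
\end{equation}

\subsection{The finite compensation procedure}

The argument has four steps. Only the last two use Condition R.
\begin{enumerate}
\item No boundary can stop the compensation, so the terms form a complete orbit of $W$ (Lemma \ref{orbit}).
\item If this happens on a set of loads of positive measure, then $W$ is a finite reflection group and the stable loads form one chamber (Lemma \ref{coxeter}).
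\item For two queues, we follow the zeros and poles of $r_1,r_2$ around the orbit. This leaves four possible forms, all with $m_{12}\le6$ (Lemma \ref{two}).
\item The form with $m_{12}=5$ cannot be joined to a third queue (Lemma \ref{three}).
\end{enumerate}

Suppose that $\pi_x$ is a finite sum. Then $h(n)=x^nF_x(n)$ is a finite combination of products whose $i$th factor is an indicator or is $z_i^{n_i}$ with $0<z_i\le x_i$. When all coordinates of $n$ are large,
\begin{equation}\label{Z}
h(n)=\sum_{z\in Z}c_zz^n ,
\end{equation}
where $Z$ is finite and $c_z\ne0$ on $Z$. Since $F_x\to1$, we have $x\in Z$ and $c_x=1$. Put $c_z=0$ outside $Z$.

\begin{lemma}[Compensation step]\label{orbit}
The set $Z$ is the orbit $Wx$, and $x$ is its only stable point. For all $z\in Z$ and all $i$, we have $c_zc_{\sigma_iz}<0$.
\end{lemma}
\begin{proof}
Substituting \eqref{Z} in \eqref{T} shows that $P=P(x)$ on $Z$. Fix $z\in Z$ and $i$. The terms of $h$ whose other factors are $z_j^{n_j}$, $j\ne i$, add up to $f(n_i)\prod_{j\ne i}z_j^{n_j}$ for some sequence $f$. Take all $n_j$, $j\neq i$, large in \eqref{T}. By linear independence of exponentials,
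\[
\sum_{(S,A):\,A_i\le k}q(S,A)\prod_{j\ne i}z_j^{S_j-A_j}\,f(k+S_i-A_i)=P(x)f(k),\qquad k\ge0 .
\]
Write $\{z,\sigma_iz\}=\{y,y'\}$ with $y_i\ge y_i'$. No other point of $Z$ agrees with $z$ outside coordinate $i$. So $g(k)=f(k)/y_i^k$ is bounded and tends to $c_y$. It is not identically zero, and it solves \eqref{eq} for queue $i$ alone at load $y$.

If $y=y'$, that queue has zero drift, contrary to Lemma \ref{unique}. Hence the queue is stable at load $y$, and $g=c_yG$, where $G$ is its equilibrium distribution function. In particular $c_y\ne0$, and for large $k$
\[
G(k)=1+\frac{c_{y'}}{c_y}\Big(\frac{y_i'}{y_i}\Big)^k .
\]
The event $A_i>S_i$ has positive probability, so $G(k)<1$ for all $k$. Therefore $c_{y'}/c_y<0$. Thus $Z$ is $W$-invariant and contains no fixed point of any $\sigma_i$.

In each orbit contained in $Z$, a point maximizing $\prod_iz_i$ is stable. If $z\in Z$ is stable and $z\ne x$, then $z\le x$ and the convexity of $\Lambda$ give $P(x)>P(z)$, which is impossible. So there is only one orbit and one stable point.
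\end{proof}

An orbit is \emph{free} if its stabilizers are trivial. We call $P$ \emph{admissible} if $W$ is finite and some free orbit contains exactly one stable point. The \emph{mirror image} of $P$ is $P(1/x_1,\dots,1/x_d)$. We write $\ell(w)$ for the word length of $w\in W$, and use standard facts on reflection groups from \cite{hum}. The idea of differentiating $W$ at the minimum of $P$ is taken from \cite{ghr,ehr}.

\begin{lemma}\label{coxeter}
Let $P$ be admissible.
\begin{enumerate}
\item $P$ has a unique minimum point $x^*$, and $(W,\{\sigma_i\})$ is a finite Coxeter system. The Hessian $B$ of $\Lambda$ at its minimum is positive definite, with $B_{ij}=-\sqrt{B_{ii}B_{jj}}\cos(\pi/m_{ij})$.
\item Every free orbit has exactly one stable point. If $x$ is stable, its orbit is free and $wx\le x$ for all $w$. Moreover, $(wx)_i<x_i$ if and only if $\sigma_i$ occurs in the reduced words of $w$.
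\item The mirror image is admissible, with the same graph. Freezing the variables outside a set $J$ gives, for almost all frozen values, an admissible kernel whose graph is the subgraph induced on $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in the coordinates $\theta$. Suppose that some $v\ne0$ has $\langle v,S-A\rangle\le0$ on the support of $q$. Then $\langle v,\nabla\Lambda\rangle\le0$ everywhere. But at a point of a free orbit that maximizes $\langle v,\theta\rangle$, we have $v_i\partial_i\Lambda>0$ whenever $v_i\neq0$. So no such $v$ exists. Hence $\Lambda$ tends to infinity in all directions and has a positive definite Hessian. Translate its minimum point to $0$.

Every $\sigma_i$ fixes $0$. Its derivative there preserves $B$, changes only the $i$th coordinate, and sends $e_i$ to $-e_i$. It is therefore the $B$-orthogonal reflection along $e_i$. Let $Dw$ be the derivative of $w$ at $0$, and put
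\[
\psi(\theta)=|W|^{-1}\sum_{w\in W}(Dw)^{-1}(w\theta).
\]
This map is tangent to the identity at $0$ and satisfies $\psi(w\theta)=Dw\,\psi(\theta)$. By analyticity, $w\mapsto Dw$ is injective. Near $0$, $\psi$ maps the fixed set $\{\partial_i\Lambda=0\}$ of $\sigma_i$ to the hyperplane $\{B(e_i,\cdot)=0\}$, and the positive side to the positive side.

Average the Euclidean metric over $W$, and consider the descending gradient flow of $\Lambda$ in that metric. The flow commutes with $W$, so it preserves stabilizers and the signs of the $\partial_i\Lambda$. Every trajectory converges to $0$. Consequently each orbit of $W$, with the signs of the $\partial_i\Lambda$, is a copy of an orbit of the linear reflection group, with the signs of the $B(e_i,\cdot)$.

Up to walls, the cone $\{B(e_i,\cdot)>0\text{ for all }i\}$ is a union of chambers. A free orbit meets each chamber once, so admissibility means that this cone is a single chamber. The $e_i$ thus form a simple system, which proves part 1.

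It also follows that the orbit of a stable $x$ is free, and that $\partial_iP(wx)>0$ exactly when $\ell(\sigma_iw)>\ell(w)$. Each letter of a reduced word therefore lowers the corresponding coordinate, and part 2 follows. For the mirror image, use the opposite chamber. Finally, almost every slice contains a point with trivial stabilizer. Its orbit under $W_J=\langle\sigma_i:i\in J\rangle$ has exactly one point with $\partial_iP>0$ for all $i\in J$, because this holds in the linear model.
\end{proof}

Under Condition R, comparing \eqref{sigma} with the reflection along $e_i$ gives
\begin{equation}\label{cartan}
\frac{\partial\log r_i}{\partial\log x_j}(x^*)=-\frac{2B_{ij}}{B_{ii}},\qquad j\ne i .
\end{equation}
In the next two lemmas we may assume that the $r_i$ are rational functions. Indeed, if the exponents of $x_i$ in $P$ have greatest common divisor $g_i$, we take $x_i^{g_i}$ as a new variable, which does not change the graph. Once $g_i=1$, the function $r_i$ is a product of integer powers of the ratios $P_{i,-k}/P_{i,k}$.

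\begin{lemma}[Two queues]\label{two}
Let $d=2$. Let $P$ be admissible and satisfy Condition R, with $r_1,r_2$ rational and $m=m_{12}\ge3$. Then, for $P$ or its mirror image and a suitable ordering $\{i,j\}=\{1,2\}$, one of the following holds, with $\lambda,\mu>0$:
\[
\begin{array}{lll}
(\mathsf M)& r_i=\lambda x_j^{a},\quad r_j=\mu x_i^{b},\quad a,b\ge1,\quad ab=1,2,3, & m=3,4,6;\\[1mm]
(\mathsf X_3)& r_i=\lambda(\mu+x_j),\quad r_j=\mu^2+\beta x_i+(\mu/\lambda)x_i^2, & m=3;\\[1mm]
(\mathsf X_4)& r_i,\ r_j\text{ are polynomials of degrees $1$ and $3$, nonzero at $0$}, & m=4;\\[1mm]
(\mathsf X_5)& r_i=\lambda x_j,\quad r_j=x_i^2\big(\mu^2+(\mu/\lambda)x_i\big), & m=5.
\end{array}
\]
\end{lemma}
\begin{proof}
By \eqref{cartan}, neither $r_1$ nor $r_2$ is constant. If both are monomials, \eqref{cartan} gives $a,b>0$ and $ab=4\cos^2(\pi/m)$, which is $(\mathsf M)$. Assume from now on that one of them has a zero or a pole in $\C^*=\C\setminus\{0\}$.

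Applying $\sigma_1$ and $\sigma_2$ alternately produces rational functions $v_k$, $k\in\Z$, of period $2m$, with
\begin{equation}\label{rec}
v_{k-1}v_{k+1}=R_k(v_k).
\end{equation}
Here $R_k$ is $r_1$ or $r_2$ according to the parity of $k$. Any two consecutive $v_k$ can serve as coordinates. Let $R_k(v)$ behave like a multiple of $v^{a_k}$ at $0$, and like a multiple of $v^{b_k}$ at $\infty$. The orders of vanishing $N_k$ of a solution of \eqref{rec}, along a curve or at a point of a curve, satisfy
\begin{equation}\label{trop}
N_{k-1}+N_{k+1}=\begin{cases}a_kN_k,&N_k>0,\\ b_kN_k,&N_k<0.\end{cases}
\end{equation}
From now on, $N$ denotes the solution of \eqref{trop} with $N_0=0$ and $N_1=1$, continued by $N_{k-1}+N_{k+1}=0$ whenever $N_k=0$.

\emph{Step 1: $N$ has period $2m$ and changes sign only twice per period.}
Rescale so that $x^*=\one$. Take a free orbit on which no $\theta_k=\log v_k$ vanishes, and put $\delta_k=\theta_{k+1}-\theta_{k-1}$. At the point with coordinates $\theta_k,\theta_{k+1}$, the corresponding partial derivatives of $\Lambda$ have the signs of $-\delta_{k+1}$ and $\delta_k$. This point is stable exactly when $\delta_k>0>\delta_{k+1}$. By Lemma \ref{coxeter}, $\delta$ changes sign twice per period.

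By convexity, $\langle\theta,\nabla\Lambda(\theta)\rangle>0$ for $\theta\ne0$. So $\theta_k<0<\theta_{k+1}$ forces one of $\delta_k,\delta_{k+1}$ to be positive, and $\theta_k>0>\theta_{k+1}$ forces one of them to be negative. Four sign changes of $(\theta_k)$ in a period would therefore give four of $\delta$. Hence no period of $(\theta_k)$ contains four entries of strictly alternating signs. By continuity this holds for every positive orbit.

Now start from $v_0=1$, $v_1=e^{-t}$ and let $t\to\infty$. The $R_k$ are positive and continuous on $(0,\infty)$, so $\log v_k=-tN_k+O(1)$ for each $k$. The claim follows.

\emph{Step 2: following a zero.} After a shift of the index, and passage to the mirror image if necessary, $R_0$ has a zero $c\in\C^*$. Let $D$ be the line $v_0=c$ in the $(v_{-1},v_0)$-plane, with coordinate $\xi=v_{-1}$. Let $V_k$ be the order of $v_k$ along $D$. On $D$, the function $v_{-2}=R_{-1}(\xi)/c$ is nonconstant, so $v_{-3}=R_{-2}(v_{-2})/\xi$ is neither identically zero nor identically infinite. Thus
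\[
V_{-3}=V_{-2}=V_{-1}=V_0=0,\qquad V_1>0 .
\]
By \eqref{trop}, $V_k=V_1N_k$ up to the first index $p>0$ with $V_p=0$. Periodicity gives $p\le2m-3$. Put $p'=2m-p\ge3$. The sequence $N$ changes sign at each of its zeros, so Step 1 shows that
\[
N_k>0\ \ (0<k<p),\qquad N_k<0\ \ (-p'<k<0),\qquad N_p=N_{-p'}=0 .
\]
The positive run is $0,\,1,\,a_1,\,a_0a_1-1,\dots$, and it never returns to zero if $a_0,a_1\ge1$ and $a_0a_1\ge4$. So there are two possibilities:
\begin{equation}\label{runs}
a_1=0,\ \ p=2;\qquad\text{or}\qquad a_0,a_1\ge1,\ \ a_0a_1=1,2,3,\ \ p=3,4,6\text{ respectively}.
\end{equation}
The same argument applies to the negative run. As $p'\ge3$, we get $b_0,b_1\ge1$ and $b_0b_1=1,2,3$, with $p'=3,4,6$ respectively.

We claim that $v_{-p'}$ is a nonzero constant on $D$. Let $l$ be the largest integer with $V_0=\dots=V_{-l}=0$. Then $l\le p'$, because $V_{-p'-1}=V_{p-1}\ne0$. Since $V_{-l-1}\ne0$, the function $R_{-l}(v_{-l})$ has a zero or a pole along $D$. So $v_{-l}$ is a nonzero constant on $D$. On the other hand, the restrictions of $v_0,\dots,v_{-l}$ to $D$ satisfy \eqref{rec}, and their orders at $\xi=\infty$ are $N_0,\dots,N_{-l}$. Hence $N_{-l}=0$, and $l=p'$.

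Suppose that $p\ge3$. Then $a_1,b_1\ge1$, so $v_{-2}=R_{-1}(\xi)/c$ maps $0$ to $0$ and $\infty$ to $\infty$. It therefore takes the value $c$ at some $\xi_0\in\C^*$. At $\xi_0$, the functions $v_{-1}$ and $v_{-2}$ have order zero, and $v_{-3}=R_0(v_{-2})/\xi$ has some order $e>0$. By \eqref{trop}, $v_{-2-k}$ has order $eN_k$ at $\xi_0$ for $1\le k\le\min(p,p'-2)$. Since $v_{-p'}$ has order zero, $p'-2\ge p$.

As $p+p'=2m$ is even, we conclude in all cases that
\begin{equation}\label{pairs}
(p,p')\in\{(2,4),\,(2,6),\,(4,6)\}.
\end{equation}

\emph{Step 3: the three forms.} By \eqref{pairs}, a zero of $R_0$ or $R_1$ in $\C^*$ implies $a_0a_1<b_0b_1$. The mirror image interchanges zeros with poles and $a_k$ with $b_k$, so a pole would imply the opposite inequality. Hence $R_0$ and $R_1$ are Laurent polynomials, with lowest exponents $a_k$ and highest exponents $b_k$.

If $p=2$, then $a_1=0<b_1$, so $R_1$ has a zero in $\C^*$ too. Applying \eqref{runs} to that zero gives $a_0=0$. So both functions are polynomials with nonzero constant terms. Their degrees are $1$ and $2$ if $m=3$, and $1$ and $3$ if $m=4$. The latter case is $(\mathsf X_4)$.

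For $m=3$, rescale so that $r_i=1+x_j$, and write $r_j=\alpha+\beta x_i+\gamma x_i^2$. The successive values $u_k$ of $x_i$ have period three and satisfy $(u_{k-1}u_k-1)(u_ku_{k+1}-1)=r_j(u_k)$. Equivalently,
\[
u_1u_2u_3-u_1-u_2-u_3=(\alpha-1)/u_k+\beta+(\gamma-1)u_k\qquad\text{for all }k.
\]
As $u_1$ and $u_2$ are independent variables, $\alpha=\gamma=1$. Undoing the rescaling gives $(\mathsf X_3)$.

If $p=4$, then $m=5$, $a_0a_1=2$ and $b_0b_1=3$. Since $1\le a_k\le b_k$, we may rescale so that $r_i=x_j$ and $r_j=x_i^2(\alpha+\beta x_i)$. The successive values of $x_i$ now have period five and satisfy $u_{k-1}u_{k+1}=\alpha+\beta u_k$. We find
\[
u_3=\frac{\alpha u_0+\alpha\beta+\beta^2u_1}{u_0u_1},\qquad u_{-2}=\frac{\alpha u_1+\alpha\beta+\beta^2u_0}{u_0u_1}.
\]
These are equal only if $\alpha=\beta^2$, which gives $(\mathsf X_5)$.
\end{proof}

Step 2 is in the spirit of singularity confinement \cite{grp}. The exceptional forms are relatives of the rank-two cluster recurrences \cite{fz}; see also \cite[Theorem 1.6]{gsv} for a related finiteness classification. The form $(\mathsf X_3)$ occurs in a small-step model of \cite[Section 5]{ehr}, and $(\mathsf X_5)$ is Lyness's five-cycle \cite{lyness} in other coordinates.

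In $(\mathsf X_3)$ and $(\mathsf X_5)$ we call $j$ the \emph{long} index. Note that $r_j$ determines $\lambda$ and $\mu$, and hence $r_i$.

\begin{lemma}[Three queues]\label{three}
No admissible kernel satisfying Condition R has graph $\mathsf H_3$.
\end{lemma}
\begin{proof}
Suppose that $m_{13}=2$ and $\{m_{12},m_{23}\}=\{3,5\}$. By Lemma \ref{coxeter}, Lemma \ref{two} applies to each edge for almost every value of the third variable. The numbers of zeros and poles, and the orders at $0$, are constant outside a finite set of values. So each edge has one form for almost all values. Its parameters $\lambda,\mu,\beta$ are rational functions of the third variable, because they can be expressed rationally in the coefficients of $r_i$ and $r_j$.

Since $\sigma_1$ and $\sigma_3$ commute, $r_1\circ\sigma_3=r_1$ and $r_3\circ\sigma_1=r_3$. Differentiating the first identity in $x_1$ shows that $\partial_3r_1$ or $\partial_1r_3$ vanishes identically. By symmetry, assume that $r_1$ does not depend on $x_3$. The function $r_2$ does depend on $x_3$, so $1$ cannot be the long index of $\{1,2\}$. Up to mirror image, three cases remain.

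\emph{The edge $\{1,2\}$ has form $(\mathsf X_3)$.} Then $r_2=\mu^2+\beta(x_3)x_1+(\mu/\lambda)x_1^2$ with $\lambda,\mu$ constant. For generic $x_1$ this does not tend to zero as $x_3\to0$. But $m_{23}=5$, and in $(\mathsf X_5)$ and its mirror image both functions vanish at zero.

\emph{The edge $\{1,2\}$ has form $(\mathsf X_5)$.} Then $r_2=x_1^2\,\mu(x_3)\big(\mu(x_3)+x_1/\lambda\big)$, with $\lambda$ constant and $\mu$ nonconstant. For generic $x_1$, this function of $x_3$ has degree at least two and has a zero in $\C^*$. As $m_{23}=3$, the edge $\{2,3\}$ must have form $(\mathsf X_3)$ with long index $2$. The value of $r_2$ at $x_3=0$ is then the square of a nonzero rational function of $x_1$. But $x_1^2\mu(0)(\mu(0)+x_1/\lambda)$ is not such a square.

\emph{The edge $\{1,2\}$ has form $(\mathsf M)$.} Then $m_{12}=3$. After rescaling, $r_1=x_2$, and $r_2/x_1$ depends only on $x_3$. Passing to the mirror image if needed, $\{2,3\}$ has form $(\mathsf X_5)$, with parameters $\lambda(x_1)$ and $\mu(x_1)$. If $2$ is the long index, then $\mu^2$ is proportional to $x_1$, which is impossible for rational $\mu$. So $3$ is the long index, and $\lambda=\kappa x_1$ for a constant $\kappa$. With $u=x_1$ and $v=x_2/x_1$,
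\[
r_3/x_2^2=\mu(u)^2+\mu(u)\,v/\kappa .
\]
Invariance under $\sigma_1$ means that this expression is symmetric in $u$ and $v$. Its mixed derivative shows that $\mu$ is affine, and the coefficient of $u^2$ then shows that $\mu$ is constant. But for constant $\mu>0$ it is not symmetric.
\end{proof}

\begin{theorem}[Main result]\label{main}
Consider a system of $d$ queues with bounded batches. Suppose that $\pi_x$ is a finite sum for a set of stable loads of positive Lebesgue measure.
\begin{enumerate}
\item The kernel is admissible, so $W$ is a finite Coxeter group. At every stable load at which $\pi_x$ is a finite sum, its geometric terms are the functions $(wx/x)^n$, where $w$ runs over the elements whose reduced words contain all the $\sigma_i$. The coefficient of such a term has sign $(-1)^{\ell(w)-d}$. The number of geometric terms is
\[
\sum_{J\subseteq\{1,\dots,d\}}(-1)^{d-|J|}\,|W_J| .
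\]
\item If Condition R holds, every connected component of the graph is one of
\begin{equation}\label{list}
\mathsf A_n,\ \mathsf B_n,\ \mathsf D_n,\ \mathsf E_6,\ \mathsf E_7,\ \mathsf E_8,\ \mathsf F_4,\ \mathsf G_2,\ \mathsf I_2(5).
\end{equation}
In particular, for $d=2$ there are $1$, $3$, $5$, $7$ or $9$ geometric terms.
\end{enumerate}
Conversely, every graph with components in \eqref{list} is the graph of a system that satisfies Condition R and for which $\pi_x$ is a finite sum at every stable load.
\end{theorem}
\begin{proof}
The group $W$ is countable. Each element other than the identity is analytic, so it fixes only a null set. Hence some load $x$ in the given set has a free orbit. By Lemma \ref{orbit}, this orbit is finite and has one stable point. Thus $P$ is admissible.

Let $\pi_x$ be a finite sum. Taking differences in \eqref{Z} gives, when all $n_i$ are large,
\[
\pi_x(n)=\sum_{w\in W}c_{wx}\prod_i\Big(1-\frac{x_i}{(wx)_i}\Big)\,(wx/x)^n .
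\]
Lemma \ref{coxeter} tells which terms survive, and Lemma \ref{orbit} gives their signs. The count follows by inclusion--exclusion. For $d=2$ it equals $2m_{12}-3$.

Under Condition R, freeze all but two or three variables. Lemma \ref{two} shows that every label is at most $6$, and Lemma \ref{three} shows that no induced subgraph is $\mathsf H_3$. In the classification of finite Coxeter graphs \cite[Chapter 2]{hum}, this removes $\mathsf I_2(m)$ for $m\ge7$, $\mathsf H_3$ and $\mathsf H_4$, and leaves \eqref{list}.

For the converse, Subsections \ref{crystal} and \ref{pentagon} realize each connected graph in \eqref{list}. Running such systems independently realizes the disjoint unions.
\end{proof}

\subsection{The case without boundary terms}

For an admissible kernel, define
\begin{equation}\label{alt}
h_x(n)=\sum_{w\in W}(-1)^{\ell(w)}(wx)^{n+\one},\qquad n\in\Z^d .
\end{equation}
This function satisfies \eqref{T} with the restriction $A\le n$ removed. It also vanishes whenever some $n_i=-1$, since the terms $w$ and $\sigma_iw$ then cancel.

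\begin{lemma}\label{verify}
Let $P$ be admissible and $x$ stable. If $Th_x=P(x)h_x$ on $\Z_+^d$, then for all $n\in\Z_+^d$
\begin{equation}\label{formula}
\pi_x(n)=\sum_{w\in W}(-1)^{\ell(w)}\prod_{i=1}^d(\gamma_{w,i}-1)\,\gamma_{w,i}^{\,n_i},\qquad \gamma_w=wx/x .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{coxeter}, $x^{-n-\one}h_x(n)$ is bounded and tends to $1$. By Lemma \ref{unique} it equals $F_x(n)$. Now take differences, using $h_x(n)=0$ when some $n_i=-1$.
\end{proof}

We recall some facts on crystals \cite{kash,litt}. Fix a complex semisimple Lie algebra of rank $d$, and write weights in the basis of fundamental weights. Its irreducible characters $\chi_\nu(x)$, $\nu\in\Z_+^d$, are Laurent polynomials. They form a basis of the Laurent polynomials invariant under the Weyl group. The crystal $\mathcal B(\nu)$ is a finite set whose elements $b$ carry vectors $\varphi(b),\varepsilon(b)\in\Z_+^d$. Exactly one element has $\varepsilon(b)=0$, and it has $\varphi(b)=\nu$. Moreover,
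\begin{equation}\label{LR}
\chi_\nu=\sum_{b\in\mathcal B(\nu)}x^{\varphi(b)-\varepsilon(b)},\qquad
\chi_\nu\chi_n=\sum_{b\in\mathcal B(\nu):\,\varepsilon(b)\le n}\chi_{n+\varphi(b)-\varepsilon(b)} .
\end{equation}
Let $q_\nu(S,A)$ be the number of $b\in\mathcal B(\nu)$ with $\varphi(b)=S$ and $\varepsilon(b)=A$.

\begin{theorem}\label{pure}
Suppose that, for a set of stable loads of positive measure, $\pi_x$ is a finite sum without boundary terms.
\begin{enumerate}
\item Formula \eqref{formula} holds at every stable load. The groups of queues given by the components of the graph are independent in equilibrium.
\item If, in addition, Condition R holds and the $r_i$ are Laurent monomials, then
\[
q(S,A)\,(x^*)^{S-A}=\sum_\nu c_\nu\,q_\nu(S,A)
\]
for some semisimple Lie algebra and finitely many constants $c_\nu>0$.
\end{enumerate}
Conversely, every system with weights $\sum_\nu c_\nu q_\nu$, $c_\nu\geq 0$, satisfies Condition R. Its group $W$ is the Weyl group, and \eqref{formula} holds at every stable load.
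\end{theorem}
\begin{proof}
We start with the converse, which is a queueing form of the formula in \cite{llp}. The $i$th simple reflection acts on $x$ by $x_i\mapsto x_i^{-1}\prod_{j\ne i}x_j^{a_{ij}}$, where the $-a_{ij}$ are the off-diagonal Cartan integers. It preserves $P=\sum c_\nu\chi_\nu$. So Condition R holds and this reflection is $\sigma_i$. The stable loads form the dominant chamber, and $P$ is admissible. Weyl's character formula gives $h_x(n)=\chi_n(x)h_x(0)$. Hence \eqref{LR} says that $Th_x=P(x)h_x$, and Lemma \ref{verify} applies.

For part 1, take a load in the given set. Without boundary terms, \eqref{Z} holds for all $n\ge0$. Its right side vanishes when $n_i=-1$, since the partial sums $(1-\gamma^{k+1})/(1-\gamma)$ vanish at $k=-1$. This gives $c_z/z_i=-c_{\sigma_iz}/(\sigma_iz)_i$, so $h$ is a multiple of $h_x$. For each $n$, the analytic identity $Th_x(n)=P(x)h_x(n)$ therefore holds on a set of positive measure, and so for all $x$. Lemma \ref{verify} now gives \eqref{formula}.

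Let $J$ be a component of the graph, $w'\in W_J$ and $w''\in W_{J^c}$. These elements commute, so $(w'w''x)_i=(w'x)_i$ for $i\in J$, and likewise for $J^c$. Thus \eqref{formula} factorizes.

For part 2, rescale so that $x^*=\one$. Then $r_i=\prod_{j\neq i}x_j^{a_{ij}}$. By \eqref{cartan} and Lemma \ref{coxeter}, $2I-(a_{ij})$ is a Cartan matrix of finite type, and $W$ is its Weyl group. So $P=\sum c_\nu\chi_\nu$ with real $c_\nu$. By \eqref{LR}, the operator $\widetilde T$ built from the signed weights $\widetilde q=\sum c_\nu q_\nu$ also satisfies $\widetilde Th_x=P(x)h_x$ for all $x$. The functions $x\mapsto h_x(n)$, $n\in\Z_+^d$, are linearly independent, so $T=\widetilde T$. The entry of $T$ in position $(n,n+s)$ is $\sum_{A\le n}q(A+s,A)$, and these sums determine $q$. Hence $q=\widetilde q$, and finally $c_\nu=q(\nu,0)\ge0$.
\end{proof}

\section{Three queueing examples}\label{examples}

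The first example places the model of \cite{ad,devos} in the list. The other two complete the proof of Theorem \ref{main}.

\subsection{The randomly alternating server: three terms}

One server is offered to queue 1 with probability $a$, and to queue 2 with probability $\bar a=1-a$. Arrivals are independent Bernoulli variables with means $\lambda_1,\lambda_2$. With $\bar\lambda_i=1-\lambda_i$,
\[
P(x)=(ax_1+\bar ax_2)(\bar\lambda_1+\lambda_1/x_1)(\bar\lambda_2+\lambda_2/x_2).
\]
A change of load multiplies the odds of $a$, $\lambda_1$ and $\lambda_2$ by $x_1/x_2$, $1/x_1$ and $1/x_2$, so it stays within the model. We have $r_1=\rho_1x_2$ and $r_2=\rho_2x_1$, where $\rho_1=\bar a\lambda_1/(a\bar\lambda_1)$ and $\rho_2=a\lambda_2/(\bar a\bar\lambda_2)$. This is form $(\mathsf M)$ with graph $\mathsf A_2$. If $\rho_1,\rho_2<1$, the points of the orbit of $(1,1)$ with both coordinates below one are
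\[
(\rho_1,\rho_1\rho_2),\qquad(\rho_1\rho_2,\rho_1\rho_2),\qquad(\rho_1\rho_2,\rho_2).
\]
These are the three terms found in \cite{ad,devos}.

\subsection{Batches drawn from a crystal: all Weyl groups}\label{crystal}

Take a simple Lie algebra and $q=q_\nu$ with $\nu\ne0$. By Theorem \ref{pure}, the resulting system has the corresponding Weyl group and is solved by \eqref{formula}. This realizes every graph in \eqref{list} except $\mathsf I_2(5)$.

For instance, the seven-element crystal of $\mathsf G_2$ gives weight one to each of the columns
\[
\begin{array}{c|ccccccc}
S&(1,0)&(0,1)&(2,0)&(1,0)&(0,1)&(1,0)&(0,0)\\
A&(0,0)&(1,0)&(0,1)&(1,0)&(2,0)&(0,1)&(1,0)
\end{array}
\]
Here $r_1=x_2$ and $r_2=x_1^3$. The solution has nine terms, the maximum allowed by Theorem \ref{main} for two queues under Condition R.

\subsection{The pentagon: seven terms}\label{pentagon}

Consider two queues with the weights
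\[
\begin{array}{c|cccccccc}
S&(1,0)&(0,0)&(0,1)&(0,1)&(0,0)&(1,0)&(2,0)&(1,0)\\
A&(0,0)&(1,0)&(1,0)&(2,0)&(0,1)&(0,1)&(0,1)&(1,0)\\\hline
q&1&2&1&1&1&2&1&1
\end{array}
\]
The kernel is
\[
P(x)=1+x_1+\frac{2+x_2}{x_1}+\frac{x_2}{x_1^2}+\frac{(1+x_1)^2}{x_2}.
\]
Comparing coefficients shows that Condition R holds, with $r_1=x_2$ and $r_2=x_1^2(1+x_1)$. Put
\[
u_1=x_1,\qquad u_2=x_2/x_1,\qquad u_{k-1}u_{k+1}=1+u_k .
\]
This sequence has period five, and $P=1+u_1+\dots+u_5$. In the coordinates $(u_1,u_2)$, the step $\sigma_1$ gives $(u_2,u_1)$ and the step $\sigma_2$ gives $(u_1,u_0)$. So $W$ is the dihedral group of order ten, acting on the oriented edges of a pentagon. A load is stable exactly when $u_1>u_2>u_0$.

\begin{proposition}
At every stable load, the equilibrium distribution of this system is the seven-term sum \eqref{formula}, and
\[
F_x(n)=\frac{1}{u_1^{n_1+1}(u_1u_2)^{n_2+1}}\sum_{k=1}^5(u_ku_{k+1})^{n_2+1}\big(u_k^{n_1+1}-u_{k+1}^{n_1+1}\big).
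\]
\end{proposition}
\begin{proof}
The cycle $4,\,3,\,1,\,\frac23,\,\frac53$ gives a free orbit with one stable point, so $P$ is admissible. By Lemma \ref{verify}, it remains to check that the terms excluded from $Th_x(n)$ by the restriction $A\le n$ add up to zero.

Each excluded term has a coordinate equal to $-1$, and so vanishes, with two exceptions. Both occur at $n_1=0$. The fourth column contributes $h_x(-2,n_2+1)$, and the last column contributes $h_x(0,n_2)$. Composition with $\sigma_1$ turns the monomial $x_1^{-1}x_2^{n_2+2}$ into $x_1x_2^{n_2+1}$. Hence \eqref{alt} gives $h_x(-2,n_2+1)=-h_x(0,n_2)$, and the two exceptions cancel.
\end{proof}

\section{Discussion}\label{discussion}

Theorem \ref{main} classifies the graphs, and with them the number of terms and the pattern in which they compensate one another. It does not list all weights that realize a given graph. Theorem \ref{pure} does so only for monomial steps and solutions without boundary terms. We have also restricted attention to positive ratios and to the recursion $Q'=(Q-S)^++A$. That recursion is what prevents a boundary from stopping the compensation in Lemma \ref{orbit}.

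We close with the two remaining assumptions. In both subsections, each monomial $x^s$ of $P$ is realized by $(S,A)=(s^+,(-s)^+)$, and all exponents are at least $-1$. The restriction $A\le n$ then excludes only terms with a coordinate equal to $-1$. So an alternating sum of the form \eqref{alt} automatically satisfies \eqref{T}.

\subsection{A single load}

The bound of nine terms fails if a finite sum is required at only one load.

\begin{proposition}
For every $m\ge3$ there are a nearest-neighbour system with $d=2$ and a stable load at which $\pi_x$ is a sum of exactly $2m-3$ geometric terms.
\end{proposition}
\begin{proof}
Take $P=x_1+1/x_1+x_2+1/x_2+c\,(x_1/x_2+x_2/x_1)$ with $c>0$, and $x=(e^\epsilon,e^\epsilon)$. Use the coordinates $\theta/\epsilon$ and let $\epsilon\to0$. The steps $\sigma_1,\sigma_2$ converge, locally uniformly in the point and in $c$, to linear reflections. Their product is a rotation through $2\omega$, where $\cos\omega=c/(1+c)$.

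Fix a short interval of values of $c$ around the one with $\omega=\pi/m$, and take $\epsilon$ small. The point $(\sigma_1\sigma_2)^mx$ lies on the level curve of $x$ and close to $x$. At the two ends of the interval it lies on opposite sides of $x$. So it equals $x$ for some $c$.

The orbit is then a cycle of $2m$ points, close to a free orbit of the dihedral group. Apart from $x$, $\sigma_1x$ and $\sigma_2x$, its points are smaller than $x$ in both coordinates. The proof of Lemma \ref{verify} applies to the alternating sum over this cycle.
\end{proof}

\subsection{Removing Condition R}

Condition R is not necessary for a finite sum. Consider $P=x_1+1/x_1+x_2+x_1^2/x_2$, a kernel of the kind studied in \cite{bbm}. Put $x_1=v_1v_2$ and $x_2=v_1^2$, so that
\[
P=v_1^2+v_1v_2+v_2^2+\frac1{v_1v_2}.
\]
Then $v_1$ and $v_2$ are roots of $v^4-Pv^2+cv-1$ for a suitable real $c$, and this quartic has exactly one further positive root $v_3$. The step $\sigma_2$ exchanges $v_1$ and $v_2$, and $\sigma_1$ exchanges $v_2$ and $v_3$. So $P$ is admissible with graph $\mathsf A_2$, and \eqref{formula} holds, although the first queue violates Condition R.

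For such systems the first part of Theorem \ref{main} still applies. The compensation steps need no longer be rational, however, and the proof of Lemma \ref{two} does not carry over. We do not know whether the list \eqref{list} remains complete without Condition R.

\end{document}
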